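\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Threshold Equilibrium\\
in Strategic Queues with Two Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an observable M/M/1 queue in which class $A$ preempts class $B$,
service rates depend on the class, and customers may balk or renege, staying
when indifferent. D'Andrea and Scarsini showed that in a symmetric stationary
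Markov perfect equilibrium a $B$-customer tolerates $A$-customers up to a
threshold, which weakly decreases in the number of $B$-customers ahead of him.
We prove this theorem in two short steps, with no coupling and no monotonicity
lemma for the payoffs. We then obtain their recursion for the threshold from
one first-order linear recurrence, with no ruin formulas. Existence and
uniqueness of the equilibrium require no computation, and the linear threshold
for equal service rates follows in a few lines.
\end{abstract}

\section{Introduction}

\subsection{The Problem}

A customer in a first-come first-served (FCFS) queue can only move forward.
This is why, in the model of \citet{Naor}, it is enough to compare the reward
with the expected waiting cost once, on arrival. With priorities a customer can
also move backward. He must then decide when to give up, and his decision
depends on when the customers ahead of him give up.

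\citet{DS} solved this game for two classes with arbitrary service rates. Their
main theorem says that low-priority customers use a weakly decreasing threshold
function. They also computed this function recursively and showed that the
result is an equilibrium. We give simpler proofs of all three statements.

\subsection{Our Contribution}

We keep the model, the tie-breaking rule, and the symmetric stationary
equilibrium concept of \citet{DS}, and we allow all positive values of the
parameters.

Their proof of the threshold theorem builds two couplings to compare optimal
payoffs across states. Ours looks only at the set of states where customers
stay. First, if the customer just ahead of you leaves, you inherit the position
that she has rejected, so you leave too. Second, it is pointless to wait if the
way to the server passes through a state where you will leave. These two
observations prove the theorem.

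Their recursion rests on the ruin probability and the mean duration of a random
walk, and on the absorption time of a reflected walk, each with a separate
formula for unit load. We replace these with the recurrence
$f_a=1+\rho f_{a+1}$ for the scaled increments of the value function, where
$\rho$ is the load of class $A$. The recursion then amounts to iterating a
single piecewise linear map.

Finally, they establish existence by checking deviations from the computed
thresholds. We observe that the equilibrium condition is itself a recursive
definition, so it has exactly one solution.

The only outside results we use are Naor's threshold and the optimality
principle for finite stopping problems. The original proof uses both as well.

\subsection{Related Literature}

The closest work is \citet{DS}, whose results we cite by their numbers in the
version of November 2026. We reprove their Theorem~3.2, Lemma~3.4,
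Propositions~3.5 and~3.6, and Theorem~4.1. We do not revisit their Section~5 on
stability and linear bounds. Several ingredients come from their paper. They
noticed that a customer takes over the state of a neighbor who reneges, and used
this inside a coupling and in their existence proof. They showed that nobody
reneges ahead of a customer who stays, and they treated the value after the next
low-priority service as a terminal reward. For equal service rates, they derived
the constants $s_k,d_k$ and the interpolation formula of our
Proposition~\ref{pr:recursion} from their ruin formulas. We derive that formula
directly, for all service rates.

\citet{AS} solved the case of equal service rates and identified its last-come,
first-abandon structure. Their proof is an induction on the position among
low-priority customers, starting from a dynamic program for the first position.
Our existence proof uses the same order of induction, but carries no hypothesis
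on the shape of the strategies.

The first low-priority customer faces a problem close to that of the last
customer in the preemptive last-come first-served queue of \citet{Hassin}; see
\citet[chapter~2]{HH}. \citet{Che} analyzed that queue through the first-step
equations of a threshold rule. Solving such equations by taking differences is a
textbook device for birth-and-death chains.

\subsection{Organization of the Paper}

Section~\ref{se:model} sets up the game. Section~\ref{se:equilibrium} proves the
threshold theorem, the recursion, and existence. Section~\ref{se:equal} treats
equal service rates. Appendix~\ref{se:appendix} translates our recursion into
the formulas of \citet{DS}; no proof in the main text depends on it.

\subsection{Notation}

We write $\mathbb N=\{0,1,\dots\}$ and $\lfloor x\rfloor$ for the integer part
of $x$. Empty sums are zero.

\section{The Model}\label{se:model}

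\subsection{Homogeneous Customers}\label{se:naor}

Consider an observable FCFS M/M/1 queue with service rate $\mu$. Service is
worth $R$, time in the system costs $C$ per unit, and indifferent customers
stay. \citet{Naor} showed that in equilibrium a customer stays if and only if
the number $n$ of customers ahead of her is less than $\lfloor R\mu/C\rfloor$.
This is exactly the condition $R-(n+1)C/\mu\ge0$. The option to renege adds
nothing, because service is memoryless and $n$ never increases.

\subsection{Priority Model}

Now there are two classes. Customers of class $c\in\{A,B\}$ arrive in a Poisson
stream of rate $\lambda_c$ and have exponential service times of rate $\mu_c$.
They pay $C_c$ per unit of time in the system and earn $R_c$ if their service is
completed. The streams and service times are independent, and all parameters are
positive and commonly known. Each class is served in FCFS order, and class $A$
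has preemptive priority. Put
\[
\rho\coloneqq\frac{\lambda_A}{\mu_A},
\qquad
N\coloneqq\left\lfloor\frac{R_A\mu_A}{C_A}\right\rfloor .
\]

A customer is in \emph{state} $(a,b)$ if $a$ customers of class $A$ and $b$ of
class $B$ are ahead of him. We call $b$ his \emph{level}. A newcomer is counted
as the last member of his class.

A \emph{round} of decisions takes place at the start of the game and at each
arrival or service completion. In a round each customer either \emph{leaves}
for good (balks or renegs), with continuation payoff zero, or \emph{stays}
(joins or remains) until the next round. The $B$-customers decide after the
$A$-customers, one at a time, from the back of the queue to the front. As in
\citet{DS}, an indifferent customer stays. Remark~\ref{re:timing} shows that
rounds at which no state has changed are immaterial.

We follow one $B$-customer, whom we call Boris.

\section{Equilibrium}\label{se:equilibrium}

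\begin{definition}
A \emph{symmetric stationary profile} specifies, for each class, the states in
which its customers stay. It is an \emph{equilibrium} if it is a Nash
equilibrium from every initial configuration of the queue (that is, it is Markov
perfect), and ties are resolved in favor of staying.
\end{definition}

The $A$-customers are unaffected by class $B$, so they play the game of
Section~\ref{se:naor} and use the threshold $N$. The states of a $B$-customer
therefore range over $\{0,\dots,N\}\times\mathbb N$.

Suppose that the other $B$-customers stay exactly on a set $S$ of states. Let
$U(a,b)$ be Boris's expected payoff if he stays in state $(a,b)$ and acts
optimally afterwards, and let $V\coloneqq\max\{0,U\}$. If he never leaves, his
states at successive rounds form a finite Markov chain, which ends almost surely
with his service. For stopping such a chain, with stopping payoff zero, the
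optimality principle says that the value is $V$, and that a stationary rule is
optimal from every state if and only if it continues where $U>0$ and stops where
$U<0$ \citep[see, e.g.,][]{BT}. With the tie-breaking rule, $S$ is thus an
equilibrium if and only if
\begin{equation}\label{eq:fixed}
S=\{(a,b):U(a,b)\ge0\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~3.2]{DS}}]\label{th:main}
In every equilibrium, an $A$-customer stays if and only if fewer than $N$
customers are ahead of her, and there is a weakly decreasing function
$K\colon\mathbb N\to\{-1,0,\dots,N\}$ such that a $B$-customer stays in state
$(a,b)$ if and only if $a\le K(b)$.
\end{theorem}

\begin{proof}
The $A$-customers were treated above. Let $S$ be the set of states where
$B$-customers stay, and suppose that $(a,b)\notin S$.

\emph{Step 1: $(a,b+1)\notin S$.}
Let Boris stay in state $(a,b+1)$. The customer just ahead of him is in state
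$(a,b)$, so she leaves in the same round. Boris is then exactly where he would
be after staying in state $(a,b)$. Hence $U(a,b+1)=U(a,b)<0$.

\emph{Step 2: $(a+1,b)\notin S$, if $a<N$.}
Suppose otherwise, and let Boris follow $S$ from $(a+1,b)$. By Step~1, which
applies to every state outside $S$, nobody ahead of him leaves in a round in
which he stays. So his level remains $b$ while $A$-customers are present. Their
number moves by unit steps and must reach zero before he is served. He therefore
cannot be served without visiting $(a,b)$, and there he leaves. Thus he waits
for a positive time and earns no reward. Leaving at once is strictly better, a
contradiction.

Let $K(b)+1$ be the number of states of $S$ at level $b$. By Step~2 these are
the states with $a\le K(b)$, and by Step~1 we have $K(b+1)\le K(b)$.
\end{proof}

We next compute $K$. Set $v_{-1}\coloneqq R_B$ and $v_b\coloneqq V(0,b)$ for
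$b\ge0$.

\begin{remark}
Fix a level $b$. Write $u_a\coloneqq V(a,b)$ for $0\le a\le N$, with
$u_{-1}\coloneqq v_{b-1}$ and $u_{N+1}\coloneqq u_N$. Let $\nu_a$ be the service
rate when $a$ customers of class $A$ are present: $\nu_0=\mu_B$, and
$\nu_a=\mu_A$ for $a\ge1$. If nobody ahead of Boris leaves when he is in state
$(a,b)$, conditioning on the next event gives
\[
U(a,b)=\frac{-C_B+\nu_au_{a-1}+\lambda_Au_{a+1}+\lambda_Bu_a}
{\nu_a+\lambda_A+\lambda_B}.
\]
In terms of the scaled increments $f_a\coloneqq\nu_a(u_{a-1}-u_a)/C_B$, defined
for $0\le a\le N+1$, this reads
\begin{equation}\label{eq:bellman}
U(a,b)-u_a=\frac{C_B}{\nu_a+\lambda_A+\lambda_B}\,
\bigl(f_a-1-\rho f_{a+1}\bigr).
\end{equation}
\end{remark}

For $k\ge-1$ define
\[
s_k\coloneqq\sum_{j=0}^{k}\rho^j,
\qquad
e_k\coloneqq\frac{C_B}{\mu_A}\sum_{j=0}^{k-1}s_j,
\qquad
d_k\coloneqq e_k+\frac{C_B}{\mu_B}\,s_k ,
\]
so that $0=d_{-1}<d_0<d_1<\cdots$. Let $\varphi$ be the function on $[0,\infty)$
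whose graph joins the points $(d_{-1},e_{-1}),\dots,(d_N,e_N)$ by segments and
then continues with slope $1$.

\begin{proposition}\label{pr:recursion}
In every equilibrium, for all $b\ge0$,
\begin{equation}\label{eq:recursion}
K(b)=\max\bigl\{k\in\{-1,\dots,N\}:d_k\le v_{b-1}\bigr\},
\qquad
v_b=\varphi(v_{b-1}).
\end{equation}
\end{proposition}

\begin{proof}
Fix $b$, and let $k\coloneqq K(b)$ and $t\coloneqq f_{k+1}$. For $0\le a\le k$,
Boris and everybody ahead of him stay in state $(a,b)$, so \eqref{eq:bellman}
gives
\begin{equation}\label{eq:first-order}
f_a=1+\rho f_{a+1}.
\end{equation}
Since $s_{j+1}=1+\rho s_j$ and $t=(1-t)s_{-1}+ts_0$, it follows that
\[
f_a=(1-t)s_{k-a}+ts_{k+1-a},\qquad 0\le a\le k+1 .
\]
Summing $u_{a-1}-u_a=C_Bf_a/\nu_a$ over $0\le a\le k+1$, and then over
$1\le a\le k+1$, we get
\begin{equation}\label{eq:sums}
v_{b-1}=u_{k+1}+(1-t)d_k+td_{k+1},
\qquad
v_b=u_{k+1}+(1-t)e_k+te_{k+1}.
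\end{equation}
If $k=N$, then $t=0$ and $u_{k+1}\ge0$, so \eqref{eq:sums} yields
\eqref{eq:recursion}. If $k<N$, then $u_{k+1}=0$ and $t\ge0$, so
\eqref{eq:sums} yields \eqref{eq:recursion} once we show that $t<1$ or,
equivalently, that $v_{b-1}<d_{k+1}$.

At every level $t\ge0$, hence $f_0\ge0$ by \eqref{eq:first-order}, hence
$v_b\le v_{b-1}$. It therefore suffices to prove $v_{b-1}<d_{k+1}$ for the
smallest $b$ with $K(b)=k$. All lower levels then have threshold at least $k+1$,
so nobody ahead of Boris leaves in state $(k+1,b)$, and \eqref{eq:bellman} holds
there. Its left side is negative, and $f_{k+2}=0$ because $u_{k+1}=u_{k+2}=0$.
Hence $t<1$.
\end{proof}

\begin{proposition}\label{pr:existence}
There is exactly one equilibrium. In particular, the thresholds generated by
\eqref{eq:recursion} from $v_{-1}=R_B$, together with the threshold $N$ for
class $A$, form an equilibrium.
\end{proposition}

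\begin{proof}
When Boris starts at level $b$, the $B$-customers ahead of him are at levels
below $b$ and remain so. Thus $U(\cdot,b)$ depends on $S$ only through its
levels $0,\dots,b-1$. Condition \eqref{eq:fixed} therefore defines each level of
$S$ in terms of the previous ones, and so has exactly one solution.
Theorem~\ref{th:main} and Proposition~\ref{pr:recursion} identify that solution.
\end{proof}

\begin{corollary}\label{co:flat}
We have $K(b)=N$ if and only if $R_B-bC_Bs_N/\mu_B\ge d_N$.
\end{corollary}

\begin{proof}
On $[d_N,\infty)$ the map $\varphi$ subtracts $d_N-e_N=C_Bs_N/\mu_B$. Once the
sequence $(v_b)$ falls below $d_N$, it stays below.
\end{proof}

For example, let $\lambda_A=\mu_A=C_B=1$, $\mu_B=1/2$, $N=2$, and $R_B=9$. The
points $(d_k,e_k)$ are $(0,0),(2,0),(5,1),(9,3)$. Iterating $\varphi$ gives
$9,3,1/3,0$, so $K(0)=2$, $K(1)=0$, and $K(b)=-1$ for $b\ge2$.

\begin{remark}\label{re:timing}
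\citet{DS} hold a round only when the queue changes, and their Bellman equations
omit arrivals that do not affect Boris. This gives the same equilibrium. The
proof of Theorem~\ref{th:main}, with Boris initially last in the queue, applies
verbatim. It shows that everybody who remains after a round is in a state of
$S$, so an extra round removes nobody. In \eqref{eq:bellman}, omitting such
arrivals changes only the positive factor.
\end{remark}

\section{Equal Service Rates}\label{se:equal}

The last assertion below is Theorem~4.1 of \citet{DS}, which recovers the
structure found by \citet{AS}. It is the conjunction of two one-sided bounds.

\begin{theorem}
Let $k\coloneqq K(b)\ge0$. If $\mu_B\ge\mu_A$, then $K(b+1)\ge k-1$. If
$\mu_B\le\mu_A$ and $k<N$, then $K(b+1)\le k-1$. Consequently, if
$\mu_A=\mu_B$, there is an integer $M\ge-1$ such that
\[
K(b)=\max\bigl\{-1,\min\{N,M-b\}\bigr\}\qquad\text{for all }b\ge0 .
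\]
\end{theorem}

\begin{proof}
For $j\ge-1$ we have $d_j-e_{j+1}=C_Bs_j(1/\mu_B-1/\mu_A)$. We apply
\eqref{eq:recursion}. If $\mu_B\ge\mu_A$, then $v_b\ge e_k\ge d_{k-1}$. If
$\mu_B\le\mu_A$ and $k<N$, then $v_b<e_{k+1}\le d_k$. This proves both bounds.

By Corollary~\ref{co:flat}, $K$ equals $N$ at only finitely many levels. With
equal rates it afterwards falls by exactly one per level, until it reaches $-1$.
Take $M=K(0)$ if $K(0)<N$, and $M=N+\max\{b:K(b)=N\}$ otherwise.
\end{proof}

\appendix

\section{The Original Form of the Recursion}\label{se:appendix}

We check that \eqref{eq:recursion} agrees with Proposition~3.5 of \citet{DS},
whose case $b=0$ contains their Lemma~3.4. With $v=v_{b-1}$ and $k=K(b)$, their
statement is
\[
(k,v_b)=
\begin{cases}
(-1,\ 0) & \text{if } v<C_B/\mu_B,\\
(\lfloor m^*\rfloor,\ P_kv-C_BE_k) & \text{if } C_B/\mu_B\le v<C_BT,\\
(N,\ v-C_Bs_N/\mu_B) & \text{if } v\ge C_BT.
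\end{cases}
\]
Here $T$ is the expected sojourn time, from state $(N,0)$, of a customer who
never leaves, and $m^*$ is the nonnegative root of $H(m)=\mu_Bv/C_B$. We recall
$H$, $P_k$, and $E_k$ below.

\paragraph{The outer cases.}
At level $0$, the payoffs of a customer who never leaves satisfy
\eqref{eq:first-order} for $0\le a\le N$, with $f_{N+1}=0$. The computation
leading to \eqref{eq:sums} then gives $R_B=(R_B-C_BT)+d_N$, so $C_BT=d_N$. Also
$C_B/\mu_B=d_0$ and $e_{-1}=e_0=0$. Hence the first and third cases agree with
\eqref{eq:recursion}.

\paragraph{The threshold in the middle case.}
For real $m$ put $x=\rho^{m+1}$ and
\[
s=\frac{1-x}{1-\rho},\qquad g=\frac{m+1-s}{1-\rho},
\]
with $s=m+1$ and $g=m(m+1)/2$ if $\rho=1$. At an integer $m=k\ge-1$ we have
$s=s_k$ and $g=\mu_Ae_k/C_B$. For $\rho\ne1$, expanding the definitions gives
\begin{equation}\label{eq:identities}
m(1-x)-(m+1)(\rho-x)=(1-\rho)^2g,
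\qquad
s-(m+1)x=(1-\rho)(s^2-xg).
\end{equation}
The right side of their equation~(3.10) is therefore
\begin{align*}
H(m)
&=\frac{1}{\mu_A-\lambda_A}
\left[\frac{m(1-x)-(m+1)(\rho-x)}{1-x}\,(\mu_Bs+\mu_Ax)
+\mu_A\frac{s-(m+1)x}{s}\right]\\
&=\frac{g(\mu_Bs+\mu_Ax)}{\mu_As}+\frac{s^2-xg}{s}
=s+\frac{\mu_B}{\mu_A}\,g .
\end{align*}
For $\rho=1$ they set $H(m)=(m+1)(m\mu_B+2\mu_A)/(2\mu_A)$, which again equals
$s+\mu_Bg/\mu_A$. Thus $H(k)=\mu_Bd_k/C_B$. As functions of $m$, $s$ is strictly
increasing, while $g$ is convex and vanishes at $-1$ and $0$. So $H$ is strictly
increasing on $[0,\infty)$, and $\lfloor m^*\rfloor=k$ if and only if
$d_k\le v<d_{k+1}$.

\paragraph{The value in the middle case.}
Take $m=k\in\{0,\dots,N-1\}$. By \eqref{eq:identities}, or directly if $\rho=1$,
their equations~(3.21) and~(3.27) read
\[
P_k=\frac{\mu_Bs}{\mu_Bs+\mu_Ax},
\qquad
E_k=\frac{s^2-xg}{\mu_Bs+\mu_Ax}.
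\]
Since $e_{k+1}-e_k=C_Bs/\mu_A$ and $d_{k+1}-d_k=C_B(s/\mu_A+x/\mu_B)$, the slope
of $\varphi$ on $[d_k,d_{k+1}]$ is $P_k$. Moreover,
\[
P_kd_k-e_k
=C_B\left(\frac{P_k\,s}{\mu_B}-\frac{(1-P_k)\,g}{\mu_A}\right)=C_BE_k .
\]
Hence $\varphi(v)=P_kv-C_BE_k$ on this interval, as required.

\end{document}
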